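\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\defin}[1]{\emph{\textbf{#1}}}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremstar}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Computable generators and symbolic extensions]{Computable generators, effective symbolic extensions, entropy and smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask when a computable dynamical system, assumed invertible, ergodic and non-atomic, can be described without loss by a computable process on a finite alphabet. Krieger's generator theorem is not effective: there is such a system of finite entropy all of whose finite generators compute $\emptyset''$. We prove: (i) that a finite computable generator exists exactly when the entropies of finer and finer computable partitions converge to a finite limit at a computable rate, (ii) that the system is a computable factor of a computable finite-alphabet process exactly when the increments of these entropies are bounded by a summable computable sequence, (iii) that the latter condition holds for every such system in $\R^d$ whose measure has compact support and whose map is computable and $C^{1+\alpha}$ near that support. The inequality behind (iii) involves no computability. It also gives a topological symbolic extension for every $C^{1+\alpha}$ diffeomorphism of a closed manifold.
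\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A finite partition turns a dynamical system into a source of symbols. Galatolo, Hoyrup and Rojas \cite{GHR10} made this construction effective. They showed that a computable system has many \emph{computable partitions}, and that the resulting symbolic models send Martin-L\"of random points to random sequences. In this way they transferred the ergodic theorem and the equality between orbit complexity and entropy from sequences to metric spaces.

Each of these models may forget part of the system, which is why infinitely many partitions are used in \cite{GHR10}. Classically one is enough. By Krieger's theorem \cite{Kri70}, an ergodic automorphism of entropy less than $\log k$ has a generating partition with $k$ atoms. This paper determines when one \emph{computable} partition is enough.

Throughout, a \emph{computable system} $(X,\mu,T)$ is invertible, ergodic and non-atomic. We write $h$ for its entropy and $h_0\leq h_1\leq\cdots$ for the entropies of the partitions generated by the first $n$ balls of an effective basis, so that $h_n\to h$. What matters is how this limit is approached.

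\begin{theoremstar}[\ref{generator}]
A computable system has a finite computable generator if and only if $h<\infty$ and $h_n\to h$ at a computable rate. In that case, whenever $\log k>h$, it is computably isomorphic to a computable process on $k$ symbols.
\end{theoremstar}

Here the isomorphism and its inverse are computable on sets of full measure, and they match random points with random sequences bijectively.

One can ask for less, namely a computable finite-alphabet process from which the system is recovered by a computable factor map. We call this an \emph{effective symbolic extension}. Without computability, an ergodic system has such an extension exactly when it has a finite generator. With computability the two properties separate.

\begin{theoremstar}[\ref{extension}]
A computable system has an effective symbolic extension if and only if $h_{n+1}-h_n\leq a_n$ for some computable sequence of rationals with $\sum a_n<\infty$. In that case $k$ symbols suffice whenever $\log k>h$.
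\end{theoremstar}

The sum of the series need not be computable. Theorem \ref{examples} gives a system with an effective symbolic extension and no computable generator. It also gives a system of finite entropy with neither, every finite generator of which computes the second Turing jump $\emptyset''$. This is the worst possible case.

We then turn to smooth systems. Let $\chi^+(\mu)$ be the sum of the positive Lyapunov exponents, integrated against $\mu$.

\begin{theoremstar}[\ref{smooth}]
Let $(\R^d,\mu,T)$ be a computable system such that $\mu$ has compact support and $T$ is computable and $C^{1+\alpha}$ near the support. Then the system has an effective symbolic extension. If $\chi^+(\mu)$ is a computable number, it has a finite computable generator.
\end{theoremstar}

No hyperbolicity is assumed. The proof rests on a bound for the entropy that a fine partition can miss. We introduce continuous functions $\chi_\delta$ of the invariant measure which decrease to $\chi^+$ as $\delta\to0$, and prove:

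\begin{theoremstar}[\ref{tail}]
Let $T$ be $C^{1+\alpha}$, $0<\alpha\leq1$, near a compact set $\Lambda\subset\R^d$ with $T\Lambda\subseteq\Lambda$. For all $\delta,\theta>0$ there is $\eps>0$ such that
\[
h_\mu(T)-h_\mu(T,\xi)\leq\frac{\chi_\delta(\mu)-\chi^+(\mu)}{\alpha}+\theta
\]
for every invariant probability measure $\mu$ on $\Lambda$ and every finite Borel partition $\xi$ of $\Lambda$ of diameter at most $\eps$.
\end{theoremstar}

Our criteria are modelled on the theory of Boyle and Downarowicz \cite{BD04}, in which topological symbolic extensions are governed by \emph{superenvelopes} of the entropy. Their condition is upper semi-continuity on the simplex of invariant measures. Ours is upper semi-computability at a single measure. The coding is in the tradition of the marker proofs of Krieger's theorem (see \cite{DGS76,Dow11}, and \cite{DK79} for the almost continuous setting). That the topological entropy of a computable map can be harder to compute than that of an effective subshift was shown in \cite{GHRS20}.

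The inequality above feeds the topological theory as well. Downarowicz and Newhouse \cite{DN05} conjectured that $C^r$ systems, $r\geq2$, have symbolic extensions. The cases we know of are $C^\infty$ maps \cite{Buz97,BFF02}, interval maps \cite{DM09}, surfaces \cite{Bur12} and three-dimensional diffeomorphisms \cite{BL21}. As a by-product, corollary \ref{topological} gives a symbolic extension for every $C^{1+\alpha}$ diffeomorphism of a closed manifold of any dimension. We have not surveyed the most recent work on this conjecture, and our entropy bound does not improve with smoothness beyond $C^2$.

Our algorithms depend on the system, and may use finitely many rational constants such as a bound on a H\"older norm. We do not know whether the hypothesis on $\chi^+(\mu)$ can be removed from theorem \ref{smooth}. It can for analytic maps (remark \ref{analytic}).

\section{Preliminaries}

Logarithms are in base $2$, partitions are finite, and $\sigma$ is the shift.

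\subsection{Computable systems}

We use the framework of \cite{HR09,GHR10}. A \defin{computable probability space} is a computable metric space with a Borel probability measure for which the measure of r.e.\ open sets is uniformly lower semi-computable. A \defin{morphism} is a measure-preserving map which is computable on a constructive $G_\delta$-set of full measure. Morphisms are defined at all Martin-L\"of random points and preserve randomness. Bounded functions which are computable on such a $G_\delta$-set have computable integrals, uniformly in the function and the bound.

\begin{definition}
A \defin{computable system} is a non-atomic computable probability space $(X,\mu)$ with an ergodic morphism $T$ which has an almost everywhere inverse $T^{-1}$ that is also a morphism. A \defin{computable factor map} is a morphism which intertwines the dynamics almost everywhere. It is a \defin{computable isomorphism} if it has an almost everywhere inverse that is a morphism.

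A \defin{computable process} on a finite alphabet $\Sigma$ is a computable shift-invariant probability measure on $\Sigma^\Z$. An \defin{effective symbolic extension} of a system is a computable process with a computable factor map onto that system.
\end{definition}

\subsection{Computable partitions}\label{partitions}

A \defin{computable partition} is a finite family of disjoint r.e.\ open sets of total measure one. It is a \defin{computable generator} if its images under the $T^j$, $j\in\Z$, generate the Borel sets modulo null sets.

It is enough that the sets $U_1,\dots,U_k$ be disjoint modulo null sets. Indeed, replace $U_i$ by the union of the ideal balls $B(s,r)$ of positive measure such that $B(s,3r)$ is formally included in a ball enumerated in $U_i$. This does not change $U_i\cap\operatorname{supp}\mu$. If two such balls meet, the smaller lies in the triple of the larger, so they come from the same $U_i$.

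By \cite[\S3.1]{GHR10} there is a sequence of balls $B_i$ with ideal centres, uniformly computable radii and null spheres, in which each ideal point occurs as a centre with a dense set of radii. Let $B_i'$ be the complement of the corresponding closed ball, and put
\[
\xi_n=\bigvee_{i<n}\{B_i,B_i'\}.
\]

Let $X_0$ be the set of points all of whose images under compositions of $T$ and $T^{-1}$ lie in the domains of computability of both maps, in $\operatorname{supp}\mu$, and in every $B_i\cup B_i'$. This is an invariant constructive $G_\delta$-set of full measure. By continuity, $T$ and $T^{-1}$ are inverse bijections on it.

Call a subset of $X_0$ \defin{elementary} if it is a Boolean combination of finitely many sets $T^j(B_i\cap X_0)$. Elementary sets have finite descriptions and are dense in the measure algebra. From a description one can decide membership for points of $X_0$ and compute the measure. A finite-valued function is elementary if its level sets are. We identify it with the computable partition that it defines modulo null sets.

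\subsection{Entropy}

We write $\xi^N=\bigvee_{0\leq j<N}T^{-j}\xi$ and $|\xi|$ for the number of atoms. When the system is fixed, $h(\xi)=h_\mu(T,\xi)$, $h=h_\mu(T)$ and $h_n=h(\xi_n)$. Thus $h_0=0$ and $h_n\uparrow h$. By subadditivity,
\begin{equation}\label{conditional}
h(\eta|\xi):=h(\eta\vee\xi)-h(\xi)=\inf_N\frac1N H_\mu(\eta^N|\xi^N).
\end{equation}
So $h(\eta|\xi)$ is upper semi-computable, uniformly in the computable partitions $\eta$ and $\xi$. We also recall that $h(\eta|\zeta)\leq h(\eta|\xi)+h(\xi|\zeta)$.

\begin{definition}
A real number $E\geq h$ is an \defin{effective superenvelope} of a computable system if $E-h(\xi)$ is upper semi-computable, uniformly in the computable partition $\xi$.
\end{definition}

\begin{lemma}\label{criterion}
Let $h\leq E<\infty$. Suppose there are uniformly computable partitions $\eta_i$ and uniformly upper semi-computable reals $c_i\geq E-h(\eta_i)$ with $\inf_ic_i=E-h$. Then $E$ is an effective superenvelope.
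\end{lemma}

\begin{proof}
Since $h(\eta_i)\leq h(\eta_i\vee\xi)\leq h$, we have
\[
E-h(\xi)\leq c_i+h(\eta_i|\xi)\leq c_i+h-h(\xi).
\]
So $E-h(\xi)$ is the infimum over $i$ of the middle term.
\end{proof}

\section{Effective symbolic models without loss}

In this section $(X,\mu,T)$ is a computable system and $\Sigma=\{0,\dots,k-1\}$, with $k\geq2$.

\subsection{A coding lemma}

We write symbols along the orbits in stages, never erasing one.

\begin{definition}
A \defin{draft} is an elementary function $\zeta:X_0\to\Sigma\cup\{\square\}$, where $\square$ is called the blank. We put $b(\zeta)=\mu(\zeta=\square)$. A draft \defin{extends} $\zeta$ if it agrees with $\zeta$ wherever $\zeta$ is not blank.

A sequence $y\in\Sigma^\Z$ \defin{completes $\zeta$ at $x$} if $y_j=\zeta(T^jx)$ whenever the latter is not blank. We denote by $\nu_\zeta$ the law of the sequence obtained by drawing $x$ from $\mu$ and filling the blanks with independent uniform letters.

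A map on $\Sigma^\Z$ is \defin{local} if it depends on finitely many coordinates. A \defin{legible} draft is a draft given with a local map $R$ such that $R(y)=\zeta(x)$ whenever $y$ completes $\zeta$ at $x$.
\end{definition}

The next lemma stores a partition in the blanks. Its decoder may decline to answer but is never wrong, which will make the limiting decoder computable. The stored data look like noise, which will make the limiting measure computable.

\begin{lemma}\label{coding}
Let $\zeta$ be a legible draft, $\xi$ an elementary function and $a$ a rational number with
\[
h(\xi|\zeta)<a\log k,\qquad a<b(\zeta).
\]
From these, a rational $\eps>0$ and $r\in\N$, one can compute a legible draft $\zeta'$ extending $\zeta$, an elementary set $G$ and a local map $D$ such that:
\begin{enumerate}
\item if $y$ completes $\zeta'$ at $x$, then $D(y)=\xi(x)$ when $x\in G$, and $D(y)={?}$ otherwise;
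\item $\mu(G)>1-\eps$ and $|b(\zeta')-(b(\zeta)-a)|<\eps$;
\item $|\nu_{\zeta'}[w]-\nu_\zeta[w]|<\eps$ for all words $w$ of length at most $r$.
\end{enumerate}
In particular $h(\xi|\zeta')\leq\eps\log|\xi|$.
\end{lemma}

\begin{proof}
We describe a construction from finite data for which legibility and (1) always hold. Conditions (2) and (3) are finitely many strict inequalities between reals computable from the data. It then suffices to show that suitable data exist, since an exhaustive search will find them.

\emph{The construction.} The data are integers $m,N\geq2$ and $\ell\geq1$, an elementary set $A$, a word $p\in\Sigma^\ell$, and a codebook $c$. The codebook assigns a $\xi$-name $c(u,s)$ of length $N$ to each $u\in(\Sigma\cup\{\square\})^N$ and $s\in\Sigma^\ell$. Put $\ell_0=\lceil\log_kN\rceil$ and
\[
F=A\setminus\bigcup_{0<j<N}T^jA.
\]
The \emph{blocks} of $x$ are the intervals $[t,t+N)$ with $T^tx\in F$. They are disjoint.

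Number the blanks of a block $1,2,\dots$ from left to right. Those numbered $1$ or $m+2+im$, $i\geq0$, are \emph{separators}. Those numbered $2,\dots,m+1$ form the \emph{header}. The others are \emph{cells}. A block with $\zeta$-name $u$ and $\xi$-name $v$ is \emph{good} if it has at least $\ell_0+\ell$ cells and $v=c(u,s)$ for some $s$. We take the least such $s$. In a good block we write:
\begin{itemize}
\item $0$ on the separators and $1$ on the header;
\item in the first $\ell_0$ cells, the position of the first blank within the block, in base $k$;
\item in the next $\ell$ cells, called \emph{data cells}, the letterwise sum $s+p$ modulo $k$.
\end{itemize}
The remaining cells stay blank. Every blank outside the good blocks receives $0$. This defines a draft $\zeta'$. Let $G$ be the set of $x$ for which time $0$ lies in a good block.

Suppose $y$ completes $\zeta'$ at $x$. Then it completes $\zeta$, so the $\zeta$-name of $x$ can be read locally from $y$. Cells come in runs of at most $m-1$ consecutive blanks of $\zeta$, and the blanks next to a run carry $0$. Hence $m$ consecutive blanks of $\zeta$ all carry $1$ exactly when they form the header of a good block. From a header one reads the position of its block, then $u$, then $s$, then $v$. A good block containing time $0$ lies in $[-N,N]$. Therefore $\zeta'(x)$, membership in $G$, and $\xi(x)$ for $x\in G$ are given by local maps of $y$. This proves legibility and (1).

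\emph{Condition (2).} Take $\theta>0$ small, then $m\geq1/\theta$, then $N$ large, and put $\ell=\lfloor aN\rfloor$. Apply the ergodic theorem, and the Shannon--McMillan--Breiman theorem for $\zeta$ and $\zeta\vee\xi$. They give a union $W$ of atoms of $(\zeta\vee\xi)^N$, with $\mu(W)>1-\theta$, on which the $\zeta$-name has at least $(b(\zeta)-\theta)N$ blanks and
\[
\mu\big((\zeta\vee\xi)^N(x)\big)\geq k^{-\ell}\mu\big(\zeta^N(x)\big).
\]
In $W$ each $\zeta$-name occurs with at most $k^\ell$ different $\xi$-names, and we let $c$ list them. As $a<b(\zeta)$, every block starting in $W$ is good when $\theta$ is small and $N$ is large.

The strong Rokhlin lemma \cite{Shi73} gives a tower of height $N$ and measure greater than $1-\theta$ whose base is independent of $W$. If $A$ is close enough to this base then so is $F$, and
\[
\mu(G)\geq N\mu(F\cap W)>1-2\theta.
\]
Call \emph{auxiliary} the newly filled positions other than data cells. Time $0$ is auxiliary with probability at most $2\theta+1/m+(m+2+\ell_0)/N\leq4\theta$. It is a data cell with probability $\mu(G)\ell/N$. So $|b(\zeta)-b(\zeta')-a|\leq7\theta$, whatever $p$ is.

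\emph{Condition (3).} Choose $p$ uniformly at random; the good blocks do not depend on it. Fix $w$. Let $\Delta_j(x,p)$ be the probability that a random completion of $\zeta'$ at $x$ reads $w$ from time $j$, minus the same probability for $\zeta$. Thus $\nu_{\zeta'}[w]-\nu_\zeta[w]=\int\Delta_0\,d\mu$.

Call $j$ \emph{clean} if $[j,j+r)$ lies in a good block and contains no auxiliary position. For large $N$, time $0$ fails to be clean with probability at most $(4r+3)\theta$. Fix $x$ and one of its good blocks. The letters in its data cells are independent and uniform. So for clean times in this block, $\Delta_j$ has mean zero, and $\Delta_j,\Delta_{j'}$ are independent when $|j-j'|\geq r$. Their sum has variance at most $2rN$. Integrating over the starting points of good blocks, a set of measure at most $1/N$, we get
\[
\mathbb E_p\big|\nu_{\zeta'}[w]-\nu_\zeta[w]\big|\leq(4r+3)\theta+\sqrt{2r/N}.
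\]
For small $\theta$ and large $N$ the sum over the finitely many $w$ is less than $\eps$. Hence some $p$ satisfies (3).

Finally, apply (1) to the completion by zeros. It shows that the $\zeta'$-name determines $G$, and determines $\xi$ on $G$. So $h(\xi|\zeta')\leq\mu(X_0\setminus G)\log|\xi|$.
\end{proof}

\begin{lemma}\label{limit}
Let $\zeta_0\equiv\square$. Suppose that $\zeta_{n+1}$ is computed from $\zeta_n$ by lemma \ref{coding}, uniformly in $n$, with $r=n$, $\eps\leq2^{-n}$ and $\xi=\xi_j$ for some $j\geq n$. Let $\zeta_\infty$ be the pointwise limit. Then $\nu=\nu_{\zeta_\infty}$ is an ergodic computable process. There is a computable factor map $\pi:(\Sigma^\Z,\nu)\to(X,\mu)$ such that, for almost every $x$, $\pi(y)=x$ for all $y$ completing $\zeta_\infty$ at $x$.
\end{lemma}

\begin{proof}
Each sequence $(\zeta_n(x))_n$ is eventually constant, so $\nu_{\zeta_n}[w]\to\nu[w]$. By (3) the error is at most $2^{1-n}$ for $n\geq|w|$, so $\nu$ is computable. It is ergodic, being a factor of the product of $T$ with a Bernoulli shift.

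Let $G_n,D_n$ be the set and decoder of stage $n$. Almost every $x$ lies in all but finitely many $G_n$. If $y$ completes $\zeta_\infty$ at such an $x$, the answers $D_n(y)\neq{?}$ enumerate exactly the balls $B_i$ containing $x$.

On input $y$, wait for each $q$ in turn until a ball of radius less than $2^{-q}$ is enumerated. Output its centre once it is seen to be at distance less than $2^{2-q}$ from the previous output. The inputs with infinitely many outputs form a constructive $G_\delta$-set, on which the limit $\pi(y)$ is computable. For $x$ and $y$ as above, $\pi(y)=x$. So this set has full measure, $\pi$ sends $\nu$ to $\mu$, and $\pi\circ\sigma=T\circ\pi$ almost everywhere.
\end{proof}

\subsection{Generators vs entropy}

\begin{theorem}[Effective generator theorem]\label{generator}
For a computable system the following are equivalent:
\begin{enumerate}
\item there is a computable generator;
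\item $h$ is finite and is an effective superenvelope;
\item $h$ is finite and $h-h_{n(i)}\leq2^{-i}$ for some computable function $n(\cdot)$.
\end{enumerate}
If they hold and $\log k>h$, there is a computable partition with at most $k$ atoms whose coding map is a computable isomorphism onto a computable process.
\end{theorem}

\begin{proof}
If $\gamma$ is a computable generator then $h-h(\xi)=h(\gamma|\xi)$, so (1) implies (2). Under (2) one finds $n(i)$ by searching. Lemma \ref{criterion} with $c_i=2^{-i}$ shows that (3) implies (2). It remains to deduce the last statement from (2).

We compute legible drafts, starting from $\zeta_0\equiv\square$, such that
\[
h-h(\zeta_n)<b(\zeta_n)\log k,\qquad b(\zeta_n)\leq2^{-n}.
\]
Given $\zeta_n$, use (2) to find rationals $a,\beta$ with
\[
h-h(\zeta_n)<a\log k,\qquad 0<\beta<b(\zeta_n)-a<2^{-n-2}.
\]
Then find $j\geq n$ with $h-h_j<\beta/4$, and a rational $0<\eps<\beta/2$ with $\eps\log|\xi_j|<\beta/4$. Since $h(\xi_j|\zeta_n)\leq h-h(\zeta_n)$, lemma \ref{coding} applies to $\xi_j$, with $r=n$. It gives $\zeta_{n+1}$ with $\beta/2<b(\zeta_{n+1})<2^{-n-1}$ and
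\[
h-h(\zeta_{n+1})\leq h-h_j+h(\xi_j|\zeta_{n+1})<\beta/2.
\]
This completes the induction.

The limit $\zeta_\infty$ is almost nowhere blank. For $i\in\Sigma$, the set $\{\zeta_\infty=i\}=\bigcup_n\{\zeta_n=i\}$ is the trace on $X_0$ of an r.e.\ open set. By section \ref{partitions} these sets define a computable partition. Its coding map $\phi(x)=(\zeta_\infty(T^jx))_{j\in\Z}$ is a morphism onto the process $\nu$ of lemma \ref{limit}, and $\pi\circ\phi$ is the identity almost everywhere. So $\phi$ is a computable isomorphism and the partition generates.
\end{proof}

\begin{remark}
Random points lie in the support of the measure, so by continuity $\phi$ and $\pi$ are inverse bijections between the random points and the random sequences. Condition (3) is trivial when $h=0$. Hence every computable system of zero entropy has a computable generator with two atoms.
\end{remark}

\subsection{Symbolic extensions vs entropy}

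\begin{theorem}[Effective symbolic extension theorem]\label{extension}
For a computable system the following are equivalent:
\begin{enumerate}
\item there is an effective symbolic extension;
\item there is an effective superenvelope;
\item there is a computable sequence of rationals $a_n\geq h_{n+1}-h_n$ with $\sum a_n<\infty$.
\end{enumerate}
If they hold and $\log k>h$, there is an ergodic effective symbolic extension on $k$ symbols.
\end{theorem}

\begin{proof}[Proof that (1) and (3) each imply (2)]
Let $\pi$ be a computable factor map from a computable process $\nu$, and let $\gamma$ be the partition of sequences by their letter at time $0$. Modulo null sets, $\pi^{-1}\xi$ is a computable partition, uniformly in $\xi$. Moreover
\[
h_\nu(\sigma)-h(\xi)=h(\gamma|\pi^{-1}\xi),
\]
where the right side is taken in the process. By \eqref{conditional}, $h_\nu(\sigma)$ is an effective superenvelope.

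Under (3), $h$ is finite. Take a rational $S\geq\sum a_n$ and apply lemma \ref{criterion} with $E=h+S-\sum a_n$, $\eta_i=\xi_i$ and $c_i=S-\sum_{n<i}a_n$.
\end{proof}

\begin{proof}[Proof that (2) implies the other statements]
Let $E$ be an effective superenvelope and $\log k>h$. Subtracting a rational if necessary, we may assume $h\leq E<\log k$. The non-negative reals
\[
e_n=\frac{E-h_n}{\log k},\qquad d_n=\frac{h_{n+1}-h_n}{\log k}
\]
are uniformly upper semi-computable, and $e_n=d_n+e_{n+1}$. Fix a rational $q_0\in(e_0,1)$. Given a rational $q_n>e_n$, search for rationals $a_n>d_n$ and $q_{n+1}>e_{n+1}$ with $a_n+q_{n+1}<q_n$. Then $\sum a_n\leq q_0$, so the sequence $(ka_n)$ satisfies (3).

Fix a rational $\kappa>0$ with $q_0+4\kappa<1$. We compute legible drafts, starting from $\zeta_0\equiv\square$, such that
\[
h(\xi_n|\zeta_n)<\kappa2^{-n},\qquad b(\zeta_n)\geq1-\sum_{i<n}(a_i+2\kappa2^{-i}).
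\]
Given $\zeta_n$, put $a=a_n+\kappa2^{-n}$. Then $a<b(\zeta_n)$ and
\[
h(\xi_{n+1}|\zeta_n)\leq h_{n+1}-h_n+h(\xi_n|\zeta_n)<a\log k.
\]
Apply lemma \ref{coding} to $\xi_{n+1}$, with $r=n$, $\eps\leq\kappa2^{-n}$ and $\eps\log|\xi_{n+1}|<\kappa2^{-n-1}$. This gives $\zeta_{n+1}$. Lemma \ref{limit} now provides the extension.
\end{proof}

The density of the positions left blank forever may be non-computable. This does no harm, because short windows can hardly tell data from noise.

\subsection{Systems without computable generators}

Say that an oracle \defin{computes} a measurable partition if it computes, for each $i$, an elementary function which agrees with the partition outside a set of measure $2^{-i}$. This is a weaker requirement than enumerating open atoms.

\begin{theorem}\label{examples}
\leavevmode
\begin{enumerate}
\item Some computable system has an effective symbolic extension and no computable generator.
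\item Some computable system of finite entropy has no effective symbolic extension, and every oracle computing one of its finite generators computes $\emptyset''$.
\item For every computable system with $h<\log k$, the oracle $\emptyset''$ computes a generator with at most $k$ atoms.
\end{enumerate}
\end{theorem}

\begin{proof}
Both examples are the shift on $(\{0,1\}^\Z)^\N$ with a measure $\mu=\bigotimes_i\nu_i$, where the $\nu_i$ are uniformly computable, mixing and non-trivial. Such a product is a computable system. Let $\eta_m$ record the first $m$ components at times $-m,\dots,m$. When $h$ is finite,
\[
t_m:=h-h(\eta_m)=\sum_{i\geq m}h_{\nu_i}(\sigma).
\]
Suppose an oracle $Z$ computes a finite generator $\gamma$. Then $t_m\leq H_\mu(\gamma|\eta_m)$, and the right side is $Z$-computable and tends to $0$. So $Z$ computes a rate of convergence for $t_m\to0$.

Let $\beta_e$ be the Bernoulli measure of parameter $2^{-e-1}$ and let $w_e$ be its entropy. Note that $\sum w_e<\infty$.

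(1) Let $e_0,e_1,\dots$ enumerate the halting set without repetition, and put $\nu_i=\beta_{e_i}$. The numbers $h(\eta_i)$ are uniformly computable. By lemma \ref{criterion} with $c_i=E-h(\eta_i)$, every rational $E\geq h$ is an effective superenvelope. On the other hand, if $t_m<w_e$, then $e$ is in the halting set exactly when it is among $e_0,\dots,e_{m-1}$. So there is no computable rate.

(2) There is a decidable predicate $P$ such that $e\in\emptyset''$ if and only if $\exists n\,\forall s\,P(e,n,s)$. We may assume that each $e$ has at most one witness $n$: let $n$ encode the least witness together with the least counterexamples to all smaller candidates.

For $i=\langle e,n\rangle$, put $\nu_i=\beta_e$ if $n$ is a witness for $e$. Otherwise let $s$ be the least counterexample. For a word $u$, consider the stationary process obtained by concatenating independent fair choices between $u$ and $u0$. It is a factor of a mixing finite Markov chain, and its entropy is at most $1/|u|$. If $u$ is long and typical for $\beta_e$, the process is within $2^{-s}$ of $\beta_e$ on all words of length at most $s$. Search for a $u$ with this property and with $|u|>2^i$, and let $\nu_i$ be that process.

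The $\nu_i$ are uniformly computable. Indeed, if $t\geq|w|$ and no counterexample $s\leq t$ exists, then $\beta_e[w]$ is within $2^{-t}$ of $\nu_i[w]$. Also $h\leq\sum w_e+\sum2^{-i}<\infty$.

Suppose $Z$ computes a rate for $t_m\to0$. Given $e$, it finds $m$ with $t_m<w_e$, and any witness for $e$ then satisfies $\langle e,n\rangle<m$. So the complement of $\emptyset''$ is r.e.\ in $Z$. As $\emptyset'$ is many-one reducible to $\emptyset''$, the complement of $\emptyset'$ is r.e.\ in $Z$ too, and $Z$ computes $\emptyset'$. It can therefore test the finitely many candidate witnesses, and so computes $\emptyset''$.

If $E$ were an effective superenvelope, the numbers $E-h(\eta_m)$ and their infimum $E-h$ would be uniformly upper semi-computable. Then $\emptyset'$ would compute the $t_m$, hence a rate, hence $\emptyset''$. This is impossible.

(3) By \eqref{conditional}, the statement ``$h(\xi_m|\xi_n)<2^{-i}$ for all $m$'' is $\Pi^0_2$ in $(n,i)$. So $\emptyset''$ computes a function $n(\cdot)$ as in theorem \ref{generator}. Run the proof of that theorem with this oracle. The drafts $\zeta_n$ approximate the resulting generator within $2^{-n}$.
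\end{proof}

\section{Smooth systems}

We first set computability aside. Let $\Lambda\subset\R^d$ be compact, let $0<\alpha\leq1$, and let $T$ be a map into $\R^d$, defined near $\Lambda$, with $\alpha$-H\"older derivative and $T\Lambda\subseteq\Lambda$. Neither $T$ nor its derivative is assumed invertible. Fix an integer $C\geq1$ such that, for $x,y\in\Lambda$,
\begin{gather*}
\|DT(x)\|\leq C,\qquad\|DT(x)-DT(y)\|\leq C|x-y|^\alpha,\\
|Ty-Tx-DT(x)(y-x)|\leq C|x-y|^{1+\alpha}.
\end{gather*}
This setting includes a $C^{1+\alpha}$ map $f$ of a closed manifold. Embed the manifold in $\R^d$ and compose $f$ with the normal projection of a tubular neighbourhood. The new Lyapunov exponents are all $-\infty$.

\subsection{Regularized Lyapunov exponents}

For $x\in\Lambda$, the linearized orbit equation is the operator $L_n(x):(\R^d)^{n+1}\to(\R^d)^n$ given by
\[
(L_n(x)v)_j=v_{j+1}-DT(T^jx)v_j,\qquad0\leq j<n.
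\]
All norms are Euclidean. The operator is onto and its kernel has dimension $d$. Its singular values $s_1(x),\dots,s_{dn}(x)$ lie in $(0,1+C]$. For $\delta\geq0$ we define
\begin{gather*}
\Phi_n^\delta=\tfrac12\log\det(L_nL_n^*+\delta^2I)=\tfrac12\sum_i\log(s_i^2+\delta^2),\\
N_n(x,\delta)=\#\{i:s_i(x)<\delta\}.
\end{gather*}
Operators of this kind go back to Mather's description of hyperbolicity \cite{Mat68}. The second part of the next lemma is a form of the Thouless formula. Using a determinant to limit the number of small eigenvalues is the idea behind the log-H\"older continuity of the density of states \cite{CS83}.

\begin{lemma}\label{exponents}
For every invariant probability measure $\mu$ on $\Lambda$, the limit $\chi_\delta(\mu)=\lim_n\frac1n\int\Phi_n^\delta\,d\mu$ exists and is an infimum. Moreover:
\begin{enumerate}
\item for $\delta>0$,
\[
0\leq\frac1n\int\Phi_n^\delta\,d\mu-\chi_\delta(\mu)\leq\frac dn\log\Big(1+\frac{(1+C)^2}{\delta^2}\Big),
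\]
so $\chi_\delta$ is continuous and affine;
\item $\chi_\delta(\mu)$ decreases to $\chi_0(\mu)=\chi^+(\mu)$ as $\delta\downarrow0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M=L_{n+m}L_{n+m}^*(x)+\delta^2I$. Its two diagonal blocks, of sizes $dn$ and $dm$, are the corresponding matrices for $L_n(x)$ and $L_m(T^nx)$. Let $M_0$ be the block diagonal matrix they form. Fischer's inequality $\det M\leq\det M_0$ gives
\[
\Phi^\delta_{n+m}\leq\Phi^\delta_n+\Phi^\delta_m\circ T^n,
\]
so the limit exists and is an infimum.

The matrix $M-M_0$ has rank at most $2d$. So $M_0^{-1/2}MM_0^{-1/2}$ has at most $2d$ eigenvalues different from $1$, and each is at least $\delta^2/((1+C)^2+\delta^2)$. The two sides of the last display therefore differ by at most $d\log(1+(1+C)^2/\delta^2)$. This gives (1).

Exchanging the infima over $n$ and $\delta$ shows that $\chi_\delta\downarrow\chi_0$. The columns of $L_n$ belonging to $v_1,\dots,v_n$ form a unipotent matrix $U$. Looking at the kernel, we see that $U^{-1}L_n=[-J\ \ I]$, where $Jv=(DT(x)v,\dots,DT^n(x)v)$. Hence
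\[
\det L_nL_n^*=\det(I+JJ^*)=\det(I+J^*J)=\det\sum_{j=0}^n(DT^j)^*DT^j.
\]
Let $x$ be regular in the sense of Oseledets' theorem, with exponents $\lambda_i\geq-\infty$. Take an orthonormal basis $(e_i)$ adapted to its filtration. By monotonicity and Hadamard's inequality,
\[
\det\big(I+(DT^n)^*DT^n\big)\leq\det L_nL_n^*\leq\prod_i\sum_{j=0}^n|DT^je_i|^2.
\]
So $\Phi_n^0(x)/n\to\sum_i\max(\lambda_i,0)$. Bounded convergence gives $\chi_0=\chi^+$.
\end{proof}

\subsection{Entropy at small scales}

Let $\rho_n(x,y)=\max_{0\leq j\leq n}|T^jx-T^jy|$. The difference of two nearby orbits almost lies in the kernel of $L_n$. To locate an orbit more precisely, we therefore pay mainly for the directions of small singular value.

\begin{lemma}\label{refine}
Let $0<\tau\leq\eps$ and $\eps'>0$. Put $\delta=2C\eps^{1+\alpha}/\tau$ and $\beta=16(\tau/\eps')^2$, and assume $\beta\leq1/2$. Every non-empty Borel set $S\subseteq\Lambda$ of $\rho_n$-diameter at most $\eps$ can be partitioned into $P$ Borel sets of $\rho_n$-diameter at most $\eps'$, where for every $y\in S$
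\[
\log P\leq\big(d+N_n(y,\delta)\big)\log\frac{3\eps}{\tau}+d(n+1)\beta\Big(6+\log\frac1\beta\Big).
\]
\end{lemma}

\begin{proof}
Fix $x\in S$. For $y\in S$, the vector $v(y)=(T^jy-T^jx)_{0\leq j\leq n}$ satisfies
\[
|v(y)|\leq\eps\sqrt{n+1},\qquad|L_n(x)v(y)|\leq C\eps^{1+\alpha}\sqrt{n+1}.
\]
Let $V$ be spanned by the kernel of $L_n(x)$ and its right singular vectors with singular value less than $\delta/2$. The component of $v(y)$ orthogonal to $V$ has norm at most $\tau\sqrt{n+1}$. Also $\|L_n(x)-L_n(y)\|\leq C\eps^\alpha\leq\delta/2$. Singular values move by at most the norm of a perturbation, so $\dim V\leq d+N_n(y,\delta)$.

The ball of radius $\eps\sqrt{n+1}$ in $V$ has a $\tau\sqrt{n+1}$-net with at most $(3\eps/\tau)^{\dim V}$ points. Let $w(y)$ be the first point of the net with $|v(y)-w(y)|\leq2\tau\sqrt{n+1}$.

Put $K=d(n+1)$. Round each coordinate of $(v(y)-w(y))\sqrt d/\eps'$ to a nearest integer, obtaining $z(y)\in\Z^K$. Rounding at most doubles absolute values, so
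\[
\sum_i|z_i|\leq\sum_iz_i^2\leq\beta K.
\]
The number of integer vectors with $\sum|z_i|\leq\beta K$ is at most
\[
\beta^{-\beta K}\sum_{z\in\Z^K}\beta^{\sum|z_i|}=\beta^{-\beta K}\Big(\frac{1+\beta}{1-\beta}\Big)^K\leq2^{K\beta(6+\log(1/\beta))}.
\]
Partition $S$ according to the value of $(w(y),z(y))$. On each piece, every coordinate of $v$ varies by at most $\eps'/\sqrt d$. So the pieces have $\rho_n$-diameter at most $\eps'$.
\end{proof}

We now apply the lemma at a sequence of scales. The costs form a telescoping sum.

\begin{theorem}[Missing entropy vs Lyapunov exponents]\label{tail}
For all $\delta,\theta>0$ there is $\eps>0$ such that
\[
h_\mu(T)-h_\mu(T,\xi)\leq\frac{\chi_\delta(\mu)-\chi^+(\mu)}{\alpha}+\theta
\]
for every invariant probability measure $\mu$ on $\Lambda$ and every Borel partition $\xi$ of $\Lambda$ of diameter at most $\eps$. If $\alpha,\delta,\theta$ are rational, $\eps$ can be computed from $d,C,\alpha,\delta,\theta$.
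\end{theorem}

\begin{proof}
For $i\geq3$ put $\eps_i=2^{-i^3}$ and $\tau_i=2^{-i}\eps_{i+1}$. Let $t_i=\log(\eps_i/\tau_i)=3i^2+4i+1$. For $(\eps,\tau,\eps')=(\eps_i,\tau_i,\eps_{i+1})$, the parameters of lemma \ref{refine} are
\[
\delta_i=2C\,2^{t_i-\alpha i^3},\qquad\beta_i=2^{4-2i}.
\]
The numbers $b_i=\beta_i(6+\log(1/\beta_i))$ are summable, and
\[
g_i:=\log(\delta_{i-1}/\delta_i)=\alpha(3i^2-3i+1)-6i-1.
\]
Take a rational $\kappa>0$ with $\kappa d\log(2+C)\leq\theta/2$. Choose $p\geq4$ such that $\delta_{p-1}\leq\min(\delta,1)$, $d\sum_{i\geq p}b_i\leq\theta/2$, and
\begin{equation}\label{ratio}
t_i+2\leq\Big(\frac1\alpha+\kappa\Big)\Big(g_i-\frac12\Big)\qquad\text{for all }i\geq p.
\end{equation}
Both sides of \eqref{ratio} are quadratic in $i$, and the right side has the larger leading coefficient. So $p$ exists and can be computed from rational data. We claim that $\eps=\eps_p$ works.

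For $i\geq p$ we have $\delta_{i-1}>\delta_i$, and therefore
\begin{equation}\label{count}
\Phi_n^{\delta_{i-1}}-\Phi_n^{\delta_i}=\frac12\sum_l\log\frac{s_l^2+\delta_{i-1}^2}{s_l^2+\delta_i^2}\geq\Big(g_i-\frac12\Big)N_n(\cdot,\delta_i).
\end{equation}

Fix $n$ and put $Q_{n,p}=\xi^{n+1}$. Applying lemma \ref{refine} to every atom, we obtain successively finer partitions $Q_{n,i}$, $i\geq p$, of $\rho_n$-diameter at most $\eps_i$. The bound of the lemma holds at every point of the atom, so it can be integrated. With \eqref{ratio} and \eqref{count} it gives
\[
H_\mu(Q_{n,i+1}|Q_{n,i})\leq\Big(\frac1\alpha+\kappa\Big)\int\big(\Phi_n^{\delta_{i-1}}-\Phi_n^{\delta_i}\big)\,d\mu+d(t_i+2)+d(n+1)b_i.
\]
Fix $q>p$, sum over $p\leq i<q$, divide by $n$ and let $n\to\infty$. We have
\[
0\leq\chi^+\leq\chi_{\delta_{q-1}}\leq\chi_{\delta_{p-1}}\leq\min\big(\chi_\delta,\,d\log(2+C)\big),
\]
so the result is
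\begin{equation}\label{total}
\limsup_n\frac1nH_\mu(Q_{n,q})\leq h_\mu(T,\xi)+\frac{\chi_\delta(\mu)-\chi^+(\mu)}{\alpha}+\theta.
\end{equation}

Now let $\eta$ be a partition of $\Lambda$ whose atoms have $\mu$-null boundaries. Let $r_q$ be the measure of the set of points within $\eps_q$ of an atom other than their own. Then $r_q\to0$. Choose a point in each atom of $Q_{n,q}$. For each $j<n$, the point chosen in the atom of $y$ predicts $\eta(T^jy)$, with probability of error at most $r_q$. By Fano's inequality, $H_\mu(T^{-j}\eta|Q_{n,q})\leq\omega_q$, where $\omega_q\to0$ does not depend on $n$ or $j$. Thus
\[
H_\mu(\eta^n)\leq H_\mu(Q_{n,q})+n\omega_q.
\]
Letting $n$ and then $q$ tend to infinity, we see that $h_\mu(T,\eta)$ is at most the right side of \eqref{total}. There are such partitions $\eta$ of arbitrarily small diameter, so the supremum of their entropies is $h_\mu(T)$.
\end{proof}

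\subsection{Effective symbolic models of smooth systems}

\begin{theorem}\label{smooth}
Let $(\R^d,\mu,T)$ be a computable system. Assume that $\Lambda=\operatorname{supp}\mu$ is compact, and that $T$ is computable and $C^{1+\alpha}$ on a neighbourhood of $\Lambda$, for some $\alpha>0$. Let $\log k>h$. Then the system has an ergodic effective symbolic extension on $k$ symbols. If $\chi^+(\mu)$ is computable, the system has a computable generator and is computably isomorphic to a computable process on $k$ symbols.
\end{theorem}

\begin{proof}
We may take $\alpha\leq1$ rational. Continuity and invariance give $T\Lambda\subseteq\Lambda$, and $h$ is finite by theorem \ref{tail}. Near $\Lambda$, difference quotients of step $t$ approximate $DT$ within $O(t^\alpha)$, so $DT$ is computable there. Hence $\int\Phi_n^\delta\,d\mu$ is computable, uniformly in $n$ and in the rational $\delta>0$. By lemma \ref{exponents}, the reals
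\[
c_i=\frac{\chi_{2^{-i}}(\mu)}{\alpha}+2^{-i}
\]
are uniformly computable, with infimum $\chi^+(\mu)/\alpha$.

Compute the $\eps$ of theorem \ref{tail} for $\delta=\theta=2^{-i}$. Cover a fixed rational cube containing $\Lambda$ by finitely many balls $B_j$ of radius less than $\eps/2$, and let $\eta_i$ be a partition $\xi_n$ involving all of them. Modulo null sets, its restriction to $\Lambda$ has diameter at most $\eps$. With
\[
E=h+\frac{\chi^+(\mu)}{\alpha},
\]
theorem \ref{tail} says that $E-h(\eta_i)\leq c_i$. By lemma \ref{criterion}, $E$ is an effective superenvelope, and theorem \ref{extension} applies. If $\chi^+(\mu)$ is computable, then $h=E-\chi^+(\mu)/\alpha$ is an effective superenvelope too, and theorem \ref{generator} applies.
\end{proof}

The theorem covers every non-atomic computable ergodic measure of a $C^{1+\alpha}$ diffeomorphism, computable together with its inverse, of a closed submanifold of $\R^d$ with computable normal projection. Spheres and tori are examples.

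\begin{remark}\label{analytic}
Suppose in addition that $\Lambda$ lies in a closed real-analytic submanifold which $T$ maps analytically to itself. Then a computable generator exists whether or not $\chi^+(\mu)$ is computable. Indeed, Bowen \cite{Bow72} proved that $h_\mu(T)-h_\mu(T,\xi)$ is at most the tail entropy $h^*(T,\eps)$ when $\xi$ has diameter at most $\eps$. Binyamini and Novikov \cite{BN19}, building on \cite{BLY15}, proved that $h^*(T,\eps)=O(\log|\log\eps|/|\log\eps|)$ for analytic maps. This gives condition (3) of theorem \ref{generator}.
\end{remark}

\subsection{Topological symbolic extensions}

A \defin{topological symbolic extension} of a homeomorphism is a subshift on a finite alphabet with a continuous equivariant map onto it. We use the following result.

\begin{theoremstar}[Boyle, Downarowicz \cite{BD04}]
Let $g$ be a homeomorphism of a compact metric space, with finite topological entropy. Let $(\eta_n)$ be a refining sequence of partitions whose diameters tend to $0$ and whose boundaries are null for all invariant measures. Let $E(\mu)\geq h_\mu(g)$ be a bounded affine function of the invariant measure such that $E(\mu)-h_\mu(g,\eta_n)$ is upper semi-continuous for every $n$. Then there is a topological symbolic extension in which the largest entropy of a measure above $\mu$ is $E(\mu)$.
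\end{theoremstar}

Such partitions exist whenever $g$ has finite entropy and an infinite minimal factor \cite{Lin99}.

\begin{corollary}\label{topological}
Let $f$ be a $C^{1+\alpha}$ diffeomorphism of a closed Riemannian manifold $M$, with $0<\alpha\leq1$. Put $R(f)=\lim_n\frac1n\log\sup_x\|Df^n(x)\|$. Then $f$ has a topological symbolic extension of entropy at most
\[
h_{\mathrm{top}}(f)+\frac{R(f)\dim M}{\alpha}.
\]
\end{corollary}

\begin{proof}
Let $g$ be the product of $f$ with an irrational rotation of the circle, and take partitions $\eta_n$ as above. The function $E(\mu)=h_\mu(g)+\chi^+(\mu)/\alpha$ is affine and is at most the stated bound.

Fix $n$. For each $i$, choose $m_i\geq n$ such that theorem \ref{tail} applies to $\eta_{m_i}$ with $\delta=\theta=2^{-i}$. As in lemma \ref{criterion},
\[
E(\mu)-h_\mu(g,\eta_n)=\inf_i\Big(\frac{\chi_{2^{-i}}(\mu)}{\alpha}+2^{-i}+h_\mu(g,\eta_{m_i})-h_\mu(g,\eta_n)\Big).
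\]
The function $\chi_{2^{-i}}$ is continuous. Since the boundaries are null, \eqref{conditional} expresses the difference of entropies as an infimum of continuous functions of $\mu$. So the left side is upper semi-continuous. The theorem of Boyle and Downarowicz gives a symbolic extension of $g$, hence of $f$. By the variational principle its entropy is $\sup E$.
\end{proof}

\end{document}
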